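# Matching Pursuit with Finite-Range Block Dictionaries Is Local Exactly up to Dimension Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Matching Pursuit (MP) in dictionaries whose blocks sit on a graph of bounded degree, non-adjacent blocks being orthogonal. Nothing is assumed about the coherence of neighboring blocks, their rank, or frame bounds. We prove that MP, stopped when all correlations are at most $\lambda$, can select a block only if the signal carries energy at least $c\lambda^2\rho^3/\log^2(2+\rho)$ within some distance $\rho\ge1$ of it. The exponent 3 is optimal.

For blocks on $\mathbb Z^d$ and signal components of norm at most $\kappa\lambda$, with $\kappa$ large, we then estimate how far MP can stray from the correct blocks, uniformly in their number. Up to logarithms, the worst-case distance is $\kappa$ for $d=1$ and $\kappa^2$ for $d=2$. It is finite but superpolynomial for $d=3$, and infinite for $d\ge4$.

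As an application, MP has an infinite-length limit for every one-dimensional convolutional dictionary with finitely many finitely supported generators. This holds for a class of random signals that includes all centered stationary ergodic Gaussian processes.

## I. FINITE-RANGE BLOCK DICTIONARIES

Let $\mathcal H$ be a real or complex Hilbert space, and let $X$ be a countable graph with degrees at most $\Delta$. We write $\operatorname{dist}$ for the graph distance and $S(x,\rho)$ for the closed ball of center $x$ and radius $\rho$.

**Definition 1:** A dictionary of unit vectors $\mathcal D=\bigcup_{x\in X}B_x$ has *finite range* if there are closed subspaces $V_x\supset B_x$ such that $V_x\perp V_y$ whenever $\operatorname{dist}(x,y)\ge2$. The sets $B_x$ are its *blocks*.

Blocks may be infinite, and $\mathcal D$ need not span $\mathcal H$. For example, any family of atoms in $L^2(\mathbb R^d)$ or $\ell^2(\mathbb Z^d)$ supported in cubes of side $W$ has finite range. Take $X=\mathbb Z^d$, with $x,y$ adjacent when $\|x-y\|_\infty=1$, and let $V_x$ consist of the functions supported in $Wx+[0,2W)^d$. We always give $\mathbb Z^d$ this graph structure.

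**Definition 2:** Put $|r|_{\mathcal D}=\sup_{g\in\mathcal D}|\langle r,g\rangle|$ and fix $\alpha\in(0,1]$. Starting from $r_0=f$, MP [2] chooses $x_t\in X$ and $g_t\in B_{x_t}$ with

$$a_t:=|\langle r_t,g_t\rangle|\ge\alpha|r_t|_{\mathcal D},$$

and sets $r_{t+1}=r_t-\langle r_t,g_t\rangle g_t$. It is *stopped at level* $\lambda>0$ if it ends at the first time $n$ with $|r_n|_{\mathcal D}\le\lambda$.

Each step removes energy $a_t^2>\alpha^2\lambda^2$, so $n$ is finite.

**Definition 3:** A *block representation* of $f$ at level $\lambda$ is a decomposition

$$f=\sum_{x\in I}f_x+\eta,\qquad f_x\in V_x,\qquad \sum_{x\in I}\|f_x\|^2<\infty,\qquad |\eta|_{\mathcal D}\le\alpha\lambda/4. \tag{1}$$

The blocks indexed by $I$ are the *correct blocks*, and $\eta$ is noise. The *energy* in a set $S\subset X$ is $E(S)=\sum_{x\in S\cap I}\|f_x\|^2$.

In the example above, $f_x$ can be the restriction of $f$ to $Wx+[0,W)^d$.

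Our starting point is [1], which extends to blocks the exact recovery theory of Tropp [3]; see also Gribonval and Vandergheynst [4]. It shows that MP stays in the $m$ correct blocks when the rank of the blocks, their Babel block function and their Bore function satisfy a smallness condition. For convolutional dictionaries, Papyan, Sulam and Elad [5] obtain recovery guarantees from local rather than global sparsity, but these also need small coherence. The theory for arbitrary dictionaries [6] bounds the error and does not locate the selected atoms. Fast implementations [7], [8] use the fact that one step of MP is local.

We ask whether the whole run is local. With coherent blocks, MP does make wrong selections, and each one creates correlations in the neighboring blocks. Counting steps bounds the resulting spread only by $\|f\|^2/(\alpha\lambda)^2$, which grows with the number of correct blocks. We prove bounds that are independent of this number, and we know of no earlier ones at this level of generality. Finite range replaces the incoherence hypothesis of [1]; neither hypothesis implies the other.

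Below, $c$ and $C$ denote positive constants that may change from line to line. In Section II they depend only on $\alpha$ and $\Delta$.

## II. BLOCK SELECTION

The main result is a cubic law for the energy needed to reach a block from a distance. Set

$$\Phi(\rho)=\frac{\rho^3}{\log^2(2+\rho)}.$$

**Theorem 1:** There are constants $c_0,C>0$, depending only on $\alpha$ and $\Delta$, with the following property. Let $\mathcal D$ have finite range, let $f$ have the representation (1), and let $o\in X$. Consider the condition

$$E(S(o,\rho))\le c_0\lambda^2\Phi(\rho). \tag{2}$$

Then MP stopped at level $\lambda$:

1) selects no atom from $B_o$, if (2) holds for all integers $\rho\ge1$;
2) makes at most $CR^3$ selections in $S(o,R)$, if $R\ge1$ is an integer and (2) holds for all integers $\rho\ge R$.

By homogeneity we take $\lambda=1$, so that $a_t>\alpha$ for $t<n$. We measure the activity of the run by

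$$N_x=\sum_{t<n:\ x_t=x}a_t^2,\qquad N(S)=\sum_{x\in S}N_x.$$

Give each edge $xy$ the length $(1+N_x+N_y)^{-1/2}$, and let $\delta$ be the associated path metric. Edge lengths are at most one. They are also bounded below, so shortest paths exist.

The next lemma is a local energy inequality, in the tradition of Agmon's estimates [10] and of energy methods for free boundaries [11]. Here the metric depends on the run itself. The proof borrows from Jones [9] the idea of comparing residuals at times of small correlation, and uses a bisection of Rademacher–Menshov type.

**Lemma 1:** Let $S\subset X$, $L>0$ and $\Omega=\{x:\delta(x,S)\le L\}$. Then

$$N(S)\le\frac{C\log(2+N(\Omega))}{L}\,N(\Omega)+C\,E(\Omega). \tag{3}$$

*Proof of Lemma 1.* For $L\le6$ this follows from $S\subset\Omega$, so assume $L>6$. In this proof, inner products are replaced by their real parts. Write

$$v_t=r_t-r_{t+1},\qquad K_{st}=\langle v_s,v_t\rangle,\qquad \lambda_t=|r_t|_{\mathcal D},\qquad \Lambda=\log(2+N(\Omega)).$$

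We have

$$\|v_t\|=a_t,\qquad \langle r_t,v_t\rangle=a_t^2,\qquad |\langle r_s,v_t\rangle|\le\lambda_sa_t,\qquad \lambda_{t+1}\le2\lambda_t.$$

Moreover, $K_{st}=0$ if $\operatorname{dist}(x_s,x_t)\ge2$.

Call a time $t<n$ *marked* if $x_t\in\Omega$. For a set $J$ of times, let $N[J]$ be the sum of $a_t^2$ over its marked times. For a function $\zeta$ on $X$, abbreviate $\zeta(x_t)$ to $\zeta_t$.

*Step 1: a second-order bound.* Let $h=\delta(\cdot,S)$. Suppose that $\zeta$ is real, $b$-Lipschitz for $\delta$, and zero where $h\ge L/2+2$. We claim that, for every $J$,

$$\sum_{s,t\in J}(\zeta_s-\zeta_t)^2|K_{st}|\le Cb^2N[J]. \tag{4}$$

In a nonzero term, $x_s$ and $x_t$ are adjacent and both belong to $\Omega$. Since $\sum_{s:x_s=y}a_s\le N_y/\alpha$, the sum over $s$ for a fixed marked $t$ is at most

$$b^2a_t\sum_{y\sim x_t}\frac{N_y/\alpha}{1+N_y}\le\frac{b^2\Delta}{\alpha^2}\,a_t^2.$$

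Summing over $t$ proves (4).

*Step 2: regular intervals.* Say that an interval $J=[p,q)\subset[0,n)$ is *regular of class* $j\ge0$ if

$$\lambda_p,\lambda_q\le2^{j+2}\qquad\text{and}\qquad\lambda_t>2^j\ \text{ for all }t\in J.$$

Let $\zeta$ be as in Step 1, with $b\le5$ and $|\zeta|\le1$. For such an interval,

$$\Big\|\sum_{t\in J}\zeta_tv_t\Big\|^2=\Big\langle r_p-r_q,\sum_{t\in J}\zeta_t^2v_t\Big\rangle-\frac12\sum_{s,t\in J}(\zeta_s-\zeta_t)^2K_{st}\le CN[J]. \tag{5}$$

Here we used (4) and $|\langle r_p-r_q,v_t\rangle|\le2^{j+3}a_t\le8a_t^2/\alpha$.

*Step 3: the energy crossing a cutoff.* Let $\psi=(1-2h/L)_+$. We show that

$$\Big|\sum_{s<t}(\psi_s^2-\psi_t^2)K_{st}\Big|\le\frac{C\Lambda}{L}N(\Omega). \tag{6}$$

Define

$$\theta=L\psi^2,\qquad \chi=\min\{1,(L/2+2-h)_+\},\qquad \zeta=\chi\sin\theta,\qquad \zeta'=\chi\cos\theta.$$

The function $\theta$ is 4-Lipschitz, so (5) applies to $\zeta$ and $\zeta'$. If $K_{st}\ne0$ and $\theta_s\ne\theta_t$, then $\chi_s=\chi_t=1$. Hence

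$$G:=\sum_{s<t}\sin(\theta_s-\theta_t)K_{st}=\sum_{s<t}(\zeta_s\zeta'_t-\zeta'_s\zeta_t)K_{st}.$$

Only pairs of marked times contribute. If a regular interval $J$ precedes a regular interval $J'$, then by (5) and Cauchy–Schwarz the pairs in $J\times J'$ contribute at most

$$C\sqrt{N[J]\,N[J']} \tag{7}$$

in absolute value.

Let $T_j$ be the first time with $\lambda_t\le2^j$. The intervals $[T_{j+1},T_j)$, $j\ge0$, partition $[0,n)$ and are regular of class $j$. An interval of class $j$ can contain a marked time only if $\alpha2^j<\sqrt{N(\Omega)}$. Thus at most $C\Lambda$ of these intervals matter. By (7) and Cauchy–Schwarz, pairs lying in different ones contribute at most $C\Lambda N(\Omega)$.

We split the intervals recursively. Let $J=[p,q)$ have class $j$ and contain at least two marked times. Let $u$ be a median marked time.

- If $\lambda_u\le2^{j+1}$, split $J$ into $[p,u)$, $\{u\}$ and $[u+1,q)$. All three have class $j$, because $\lambda_{u+1}\le2\lambda_u$.
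- Otherwise, let $[p',q')$ be the maximal subinterval of $J$ that contains $u$ and on which $\lambda_t>2^{j+1}$. Maximality and $\lambda_{t+1}\le2\lambda_t$ give $\lambda_{p'},\lambda_{q'}\le2^{j+2}$. Split $J$ into $[p,p')$, $[p',q')$ and $[q',q)$, which have classes $j$, $j+1$ and $j$.

In both cases, each outer piece has at most half of the marked times of $J$. The middle piece is a singleton or has a higher class. There are at most $N(\Omega)/\alpha^2$ marked times, so the recursion ends after at most $C\Lambda$ generations.

The intervals of one generation are disjoint. By (7), the pairs separated in that generation contribute at most $CN(\Omega)$. Every pair of marked times is separated exactly once, so $|G|\le C\Lambda N(\Omega)$.

Finally, $|\sin z-z|\le z^2$ for real $z$. By (4) applied to $\theta$, the sum $\sum_{s<t}(\theta_s-\theta_t)K_{st}$ differs from $G$ by at most $CN(\Omega)$. Division by $L$ gives (6).

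*Step 4: energy balance.* Put $U=\sum_t\psi_tv_t$. Multiply the identity $a_t^2=\langle f,v_t\rangle-\sum_{s<t}K_{st}$ by $2\psi_t^2$, sum over $t$, and add the expansion of $\|U\|^2$. This gives

$$\sum_t\psi_t^2a_t^2+\|U\|^2=2\sum_t\psi_t^2\langle f,v_t\rangle+\sum_{s<t}\big[(\psi_s^2-\psi_t^2)-(\psi_s-\psi_t)^2\big]K_{st}. \tag{8}$$

The last sum is at most $C\Lambda N(\Omega)/L$, by (4) and (6). By (1), the first term on the right equals

$$2\sum_t\psi_t^2\langle\eta,v_t\rangle+2\Big\langle\sum_x\psi(x)f_x,U\Big\rangle+2\sum_{x,t}\psi_t(\psi_t-\psi(x))\langle f_x,v_t\rangle.$$

The first of these three terms is at most $\frac12\sum_t\psi_t^2a_t^2$. The second is at most $\|U\|^2+(\Delta+1)E(\Omega)$, by finite range. In the third, only adjacent vertices $x,y=x_t$ of $\Omega$ occur, so it is at most

$$\frac CL\sum_{\substack{x\in\Omega\cap I,\ y\in\Omega\\x\sim y}}\|f_x\|\frac{N_y}{\sqrt{1+N_y}}\le\frac CL\big(E(\Omega)+N(\Omega)\big).$$

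Insert these bounds in (8). Since $\psi=1$ on $S$, we obtain (3). $\square$

*Proof of Theorem 1.* Let $F(\rho)=N(S(o,\rho))$. A simple path from $S(o,\rho)$ to the complement of $S(o,2\rho)$ has more than $\rho$ edges, and the first $\rho$ lie in $S(o,2\rho)$. Their lengths $s_i$ satisfy $\sum s_i^{-2}\le\rho+2F(2\rho)$. Hölder's inequality gives $\rho^3\le(\sum s_i)^2\sum s_i^{-2}$, so the path has length greater than

$$L=\rho^{3/2}\big(\rho+2F(2\rho)\big)^{-1/2}.$$

Apply Lemma 1 with this $L$ and $S=S(o,\rho)$. Then $\Omega\subset S(o,2\rho)$, and

$$F(\rho)\le C_1F(2\rho)\log(2+F(2\rho))\left(\frac1\rho+\sqrt{\frac{F(2\rho)}{\rho^3}}\right)+C_1E(S(o,2\rho)). \tag{9}$$

Suppose that $F(2\rho)\le\gamma\Phi(2\rho)$ with $\gamma\le1$, and that (2) holds at $2\rho$. Using $\Phi(2\rho)\le8\Phi(\rho)$ and $\log(2+8\rho^3)\le6\log(2+\rho)$, we get

$$F(\rho)\le\left[48C_1\gamma\left(\frac{\log(2+\rho)}{\rho}+\sqrt{8\gamma}\right)+8C_1c_0\right]\Phi(\rho).$$

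Choose an integer $\rho_0$ large, then $\gamma$ small, then $c_0$ small, so that the bracket is at most $\gamma$ for all $\rho\ge\rho_0$, and $\gamma\Phi(\rho_0)<\alpha^2$. For $\rho\ge\rho_0$, the inequality $F\le\gamma\Phi$ then passes from $2\rho$ to $\rho$.

This inequality holds at all large radii, because $F\le\|f\|^2$. By downward induction it holds at $\max(R,\rho_0)$, which proves part 2). In the situation of part 1) it gives $F(\rho_0)<\alpha^2$, so no selection takes place in $S(o,\rho_0)$. $\square$

Theorem 1 is false for Orthogonal MP. Take the atoms $(e_k-e_{k+1})/\sqrt2$, $k\ge0$, and the signal $f=\sigma e_0$. After $n$ steps the residual of Orthogonal MP equals $\sigma/(n+1)$ on $\{0,\dots,n\}$, so it travels a distance of order $\sigma/\lambda$. By Theorem 1, plain MP travels at most $(\sigma/\lambda)^{2/3}$, up to a logarithmic factor.

## III. CRITICAL DIMENSION

In dimension $d$, a bounded signal has energy $O(\rho^d)$ in a ball of radius $\rho$. Theorem 1 therefore confines MP when $d<3$. We show that confinement also holds for $d=3$, and fails beyond. Constants may now depend on $d$ and on the growth constant $A$ below.

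**Theorem 2:** Let $\mathcal D$ have finite range. Suppose that $\operatorname{Card}S(x,\rho)\le A\rho^d$ for all $x$ and all $\rho\ge1$, where $0<d\le3$. Let $f$ have the representation (1), with $\|f_x\|\le\kappa\lambda$ and $\kappa\ge2$. There is $C=C(\alpha,\Delta,A,d)$ such that, with

$$R=\begin{cases}C(\kappa\log\kappa)^{2/(3-d)},&d<3,\\[2pt] \exp(C\kappa^2\log^2\kappa),&d=3,\end{cases}$$

MP stopped at level $\lambda$:

1) selects only blocks within distance $R$ of the correct blocks;
2) makes at most $R^3$ selections in any one block.

*Proof of Theorem 2.* Take $\lambda=1$. If $d<3$, condition (2) can fail only when

$$\rho\ge\operatorname{dist}(o,I)\qquad\text{and}\qquad\rho^{3-d}\le C\kappa^2\log^2(2+\rho).$$

The second inequality forces $\rho\le C(\kappa\log\kappa)^{2/(3-d)}$. Both claims follow from Theorem 1, after enlarging $C$.

Now let $d=3$. Put $M=2+\max_xN_x$ and $L=C_2\log M$, where $C_2$ is a large constant.

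*Step 1: a weighted inequality.* Fix $o\in X$ and work in its connected component. Set

$$w_x=\exp(-\delta(o,x)/L),\qquad\Omega_u=\{x:\delta(o,x)\le u\}.$$

Since $\operatorname{dist}\le\sqrt{2M}\,\delta$, we have $N(\Omega_u)\le CM^3(1+u)^3$. If $C_2$ is large enough, Lemma 1 therefore gives

$$N(\Omega_u)\le\tfrac16N(\Omega_{u+L})+CE(\Omega_{u+L}),\qquad0\le u\le L^2.$$

The integral of $N(\Omega_u)$ against $L^{-1}e^{-u/L}\,du$ on $[0,\infty)$ equals $\sum_xw_xN_x$. Replacing $\Omega_u$ by $\Omega_{u+L}$ increases such an integral by a factor less than 3. The range $u>L^2$ contributes at most $CM^3L^6e^{-L}\le\alpha^2/4$, again for large $C_2$. Consequently,

$$\sum_xw_xN_x\le C\kappa^2\sum_{x\in I}w_x+\alpha^2/2. \tag{10}$$

Put $L'=L\sqrt{2M}$. The growth condition gives

$$\sum_{x\in I}w_x\le CL'^3\exp\big(-\operatorname{dist}(o,I)/(2L')\big).$$

If $B_o$ is selected, then $N_o\ge\alpha^2$, and (10) implies $\operatorname{dist}(o,I)\le2L'\log(C\kappa^2L'^3)$. Each block is selected at most $M/\alpha^2$ times. It thus suffices to prove that $\log M\le C\kappa^2\log^2\kappa$.

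*Step 2: a random shortest path.* Choose $o$ to maximize $N_o$. Let $Z=\sum_xw_x$, so that $1\le Z<\infty$, and draw $x$ with probability $w_x/Z$. By (10),

$$\mathbb E(1+N_x)\le C\kappa^2,\qquad M\le C\kappa^2Z. \tag{11}$$

Let $K$ be the largest integer with $A8^{K+1}\le Z/4$. Then $M\le C\kappa^28^K$, so we must show $K\le C\kappa^2\log^2\kappa$. We may assume $K\ge\kappa^2$, which gives $L\le CK$.

Fix for each $x$ a $\delta$-shortest path $x=y_0,y_1,\dots$ to $o$. Put $\tau_i=\delta(x,y_i)$ and $\ell=2^K$. Since $w\le1$, the choice of $K$ shows that this path has more than $2\ell$ edges with probability at least $3/4$.

Along the path, $w_{y_i}=e^{\tau_i/L}w_x$. A given vertex occurs at most once in each path, and it occurs with index at most $\rho$ for at most $A\rho^3$ starting points. Hence, for every function $H\ge0$ on $X$ and every $\rho\ge1$,

$$\mathbb E\sum_{i\le\rho}e^{\tau_i/L}H(y_i)\le A\rho^3\,\mathbb EH(x), \tag{12}$$

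where the sum runs over the indices that exist.

*Step 3: an upper bound for $\tau_\ell$.* By (11), (12) and Markov's inequality, with probability at least $3/4$,

$$\sum_{i\le2\ell}e^{\tau_i/L}(1+N_{y_i})\le C\kappa^2\ell^3.$$

Suppose this holds and the path has more than $2\ell$ edges. Let $s_i=\tau_{i+1}-\tau_i\le1$, so that $s_i^{-2}=1+N_{y_i}+N_{y_{i+1}}$. Hölder's inequality and comparison with an integral give

$$\ell^3\le\Big(\sum_{\ell\le i<2\ell}e^{\tau_i/L}s_i^{-2}\Big)\Big(\sum_{\ell\le i<2\ell}e^{-\tau_i/(2L)}s_i\Big)^2\le C\kappa^2\ell^3L^2e^{-\tau_\ell/L}.$$

Therefore

$$\tau_\ell\le L\log(C\kappa^2L^2)\le CK\log K. \tag{13}$$

*Step 4: a lower bound for $\tau_\ell$.* Let $b=C_3\kappa^2/K$. Call a vertex $y$ *$k$-heavy* if $1+N_y>b4^k$. Call a scale $k\in\{0,\dots,K-1\}$ *fast* if at least $2^k/4$ of the vertices $y_i$, $2^k\le i\le2^{k+1}$, are $k$-heavy.

By (12), scale $k$ is fast with probability at most $32A\,4^k\,\mathbb P(1+N_x>b4^k)$. Summing over $k$ and using (11), the expected number of fast scales is at most $C\kappa^2/b$. This is at most $K/8$ for large $C_3$. So with probability at least $3/4$, at most $K/2$ scales are fast.

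Suppose this holds and the path has more than $2\ell$ edges. At a scale that is not fast, at least half of the $2^k$ edges have no $k$-heavy endpoint. Each such edge has length at least $(2b4^k)^{-1/2}$. Thus

$$\tau_\ell\ge\frac K2(8b)^{-1/2}\ge cK^{3/2}/\kappa. \tag{14}$$

The three events of probability at least $3/4$ have a common point. There, (13) and (14) give $\sqrt K\le C\kappa\log K$. Hence $K\le C\kappa^2\log^2\kappa$. $\square$

The lower bounds apply to every method that brings the correlations down to $\lambda$, and so in particular to MP.

**Theorem 3:** Let $X=\mathbb Z^d$. There are $c,C>0$, depending only on $d$, with the following property. In each case below there are a finite-range dictionary with at most $C$ atoms per block, and a signal (1) with $\eta=0$ and $\|f_x\|\le\kappa\lambda$, such that every combination $u$ of atoms with $|f-u|_{\mathcal D}\le\lambda$ uses a block at distance at least $R$ from $I$.

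1) $I$ is a single vertex, $R\ge1$ is any integer, and $\kappa=7R^{3/2}$.
2) $d\in\{1,2\}$, $\kappa\ge C$, and $R=c\kappa^{2/(3-d)}$.
3) $d=3$, $\kappa\ge C$, and $R=\exp(c\kappa^{2/3})$.
4) $d\ge4$, $\kappa\ge C$, and $R$ is arbitrary.

Case 1) shows that Theorem 1 is sharp up to its logarithmic factor.

The examples are built on a finite tree with root $o$. Some non-root vertices, including all the leaves, are declared *sources*. Let $m$ be the number of sources, and let $m_v$ be the number in the subtree of $v$. We write $w\preceq v$ if $w$ lies in that subtree.

**Lemma 2:** Suppose that $Q\ge1$ and

$$\sum_{w\preceq v}m_w^{2/3}\le Qm_v\qquad\text{for all }v\ne o. \tag{15}$$

Then there is a finite-range dictionary on the tree, with one atom $g_v$ per vertex, and there are unit vectors $e'_v\in V_v$ at the sources, with the following property. If $f=\kappa\lambda\sum_{\text{sources}}e'_v$ and $\kappa>6Q^{3/2}$, then every combination $u$ with $|f-u|_{\mathcal D}\le\lambda$ uses $g_o$.

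*Proof of Lemma 2.* Take an orthonormal family consisting of $e_v$ for $v\ne o$ and $e'_v$ for all $v$. Let $b_v=1$ at sources and $b_v=0$ elsewhere. For $v\ne o$, set

$$F_v=Q^{-1/2}m_v^{1/3},\qquad J_v=m_v+\sum_{w\prec v}F_w^2,\qquad q_v=J_v/F_v,\qquad p_v=q_v+F_v.$$

By (15), $J_v\le2m_v$, so $p_v+q_v\le5Q^{1/2}m_v^{2/3}$. Define

$$z_v=b_ve'_v+\sum_{w\text{ child of }v}p_we_w-q_ve_v,\qquad g_v=z_v/\|z_v\|,$$

where the last term of $z_v$ is omitted at the root. Let $V_v$ be spanned by the basis vectors in this formula. Non-adjacent vertices have orthogonal spaces.

Consider $Y=\sum_vz_v=\sum_vb_ve'_v+\sum_{v\ne o}F_ve_v$. For $v\ne o$,

$$\langle Y,z_v\rangle=b_v+\sum_{w\text{ child of }v}(J_w+F_w^2)-J_v=0.$$

Also, (15) gives

$$\sum_v\|z_v\|\le m+5Q^{1/2}\sum_{v\ne o}m_v^{2/3}\le6Q^{3/2}m.$$

If $u$ avoids $g_o$ and $|f-u|_{\mathcal D}\le\lambda$, then

$$\kappa\lambda m=\langle f,Y\rangle=\langle f-u,Y\rangle\le6\lambda Q^{3/2}m,$$

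which contradicts $\kappa>6Q^{3/2}$. $\square$

*Proof of Theorem 3.* We map a tree into $\mathbb Z^d$, sending edges to edges and sources to distinct points. We then merge the atoms, and the spaces, of vertices with the same image. The resulting dictionary has finite range.

For case 1), use a straight path with $R$ edges and a single source at the end opposite the root. Condition (15) holds with $Q=R$.

For $d=1$ in case 2), use the path $1,\dots,2\ell$, with root $2\ell$ and sources $1,\dots,\ell$. Here $Q=2\ell^{2/3}$ works, so Lemma 2 allows $\ell\ge c\kappa$.

For $d\ge2$ we use the dyadic tree of branched transport [12]. Fix $k\ge1$. For $0\le j<k$, the *nodes of level* $j$ are the points of $(0,2^k)^d$ whose coordinates are all odd multiples of $2^j$. The sources are the nodes of level 0.

A node of level $j<k-1$ differs by $\pm2^j$ in every coordinate from exactly one node of level $j+1$. Join them by a lattice path of length $d2^j$ that changes the coordinates one after another. Join the single node of level $k-1$ to the root by a straight path of length $3\cdot2^{k-1}$. Regard these paths as internally disjoint branches of an abstract tree. The root is at distance at least $2^k$ from all sources.

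A point on a path between levels $j$ and $j+1$ has a coordinate that is an odd multiple of $2^j$ or of $2^{j+1}$. A given point therefore meets such paths for at most $2d$ values of $j$, and it meets at most $2^d$ of them for each $j$. So the blocks have bounded size.

If $v$ lies on a path leaving a node of level $j$, end point excluded, then $m_v=2^{jd}$ and

$$\sum_{w\preceq v}m_w^{2/3}\le\sum_{i\le j}2^{(j-i)d}\cdot3d\,2^i\cdot2^{2id/3}.$$

Thus (15) holds with

$$Q=3d\sum_{i<k}2^{i(1-d/3)}.$$

This is $O(2^{k/3})$ for $d=2$, equals $9k$ for $d=3$, and is bounded for $d\ge4$. The condition $\kappa>6Q^{3/2}$ therefore allows $2^k\ge c\kappa^2$, $k\ge c\kappa^{2/3}$ and arbitrary $k$, respectively. $\square$

These examples use boundedly many basis vectors per lattice point. They can therefore be realized in $\ell^2(\mathbb Z^d)$, with atoms of bounded support and a bounded signal. They are not shift-invariant.

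## IV. RATE OF CONVERGENCE FOR STATIONARY SIGNALS

The bound $(1-\beta^2/m)^n$ of [1] on the relative residual energy is essentially a function of $n/m$, the number of steps per block. For long stationary signals, we now show that the residual energy itself obeys such a law, without any incoherence. The limit taken here is in the length of the signal, whereas Davis, Mallat and Avellaneda [13] study many iterations in a fixed dimension.

Let $\mathcal D$ consist of all integer shifts of finitely many real unit vectors supported in $\{0,\dots,W-1\}$. Take $\alpha=1$, and break ties by the smallest shift and then by the first generator.

**Definition 4:** A real stationary process $\xi=(\xi_j)_{j\in\mathbb Z}$ with $\mathbb E\xi_0^2<\infty$ *has pauses* if

$$\mathbb P\Big(\sum_j\frac{\xi_j^2}{1+j^2}<\varepsilon\Big)>0\qquad\text{for every }\varepsilon>0.$$

An i.i.d. process of finite variance has pauses if the support of its law contains 0. Indeed, a far enough tail of the series is small with probability at least $1/2$, independently of the finitely many remaining terms. The same argument in a Karhunen–Loève basis applies to every centered stationary Gaussian process.

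**Theorem 4:** Let $\mathcal D$ be as above, and let $\xi$ be ergodic and have pauses. Apply MP to $\xi\mathbf 1_{[-T,T]}$. Denote its residuals by $r^T_t$ and its stopping time at level $\lambda$ by $n_T(\lambda)$. For each $\lambda>0$ and $b>0$, almost surely as $T\to\infty$:

1) the ordered list of atoms and coefficients selected at any given shift, up to time $n_T(\lambda)$, is eventually independent of $T$;
2) $n_T(\lambda)/(2T)\to\nu(\lambda)$ and $\|r^T_{n_T(\lambda)}\|^2/(2T)\to\mathcal E(\lambda)$, where both limits are finite and deterministic;
3) $\|r^T_{\lfloor2bT\rfloor}\|^2/(2T)$ has a deterministic limit, provided that no finite linear combination of the $\xi_j$ takes a fixed nonzero value with positive probability.

The condition in part 3) holds for centered Gaussian processes, and for i.i.d. processes with a continuous law.

*Proof of Theorem 4.* Call $k\in\mathbb Z$ a *cut* if $\sum_j\xi_{k+j}^2/(1+j^2)<\varepsilon\lambda^2$. Given a cut $k$, let $B_x$ contain the atoms with shift in $[k+(x-1)W,\,k+xW)$, and let $f_x$ be the restriction of the truncated signal to that interval. For every $T$ and every $\rho\ge1$,

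$$E(S(0,\rho))\le5W^2\rho^2\varepsilon\lambda^2\le c_0\lambda^2\Phi(\rho),$$

provided $\varepsilon=\varepsilon(W)$ is small. By Theorem 1, no shift in $[k-W,k)$ is selected before time $n_T(\lambda)$. Every selected atom is thus supported in $(-\infty,k)$ or in $[k,\infty)$.

Let $k<k'$ be consecutive cuts in $[-T,T]$, and consider the steps whose shifts lie in $[k,k')$. Only these steps modify the residual on $[k,k')$. Each of them has correlation greater than $\lambda$, maximal among the shifts in $[k,k'-W)$. At the end, all these correlations are at most $\lambda$. The steps therefore form the run of MP on $\xi\mathbf 1_{[k,k')}$ with that subdictionary, stopped at level $\lambda$. This run does not depend on $T$. By the ergodic theorem, cuts have positive density in both directions, and part 1) follows.

Let $A_j(\lambda)$ be the limiting number of selections at shift $j$, and let $r^\infty(j)$ be the limiting residual. Both are measurable functions of $\xi$ that commute with shifts, so they are stationary and ergodic. Between two cuts, conservation of energy gives

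$$\lambda^2\sum_jA_j(\lambda)+\sum_jr^\infty(j)^2\le\sum_j\xi_j^2.$$

By the ergodic theorem, the averages of $A_j(\lambda)$ and $r^\infty(j)^2$ converge to $\nu(\lambda)=\mathbb EA_0(\lambda)$ and $\mathcal E(\lambda)=\mathbb E\,r^\infty(0)^2$, and $\lambda^2\nu(\lambda)+\mathcal E(\lambda)\le\mathbb E\xi_0^2$.

The outermost cuts in $[-T,T]$ are at $\pm T+o(T)$, so the truncated signal has energy $o(T)$ beyond them. The number of steps and the residual energy there are also $o(T)$. This proves part 2).

For part 3), we first note that the nonincreasing function $\nu$ is continuous. Use the cuts for level $\lambda/2$. Each correlation in the finite run on the segment containing 0 is one of countably many linear forms in $\xi$, so almost surely none has modulus $\lambda$. Hence $A_0(\cdot)$ is almost surely constant near $\lambda$. It is dominated there by $A_0(\lambda/2)$, which gives continuity.

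Next, for any run of MP and any $p<q$,

$$\sum_{p\le t<q}a_t^2=\|r_p\|^2-\|r_q\|^2\le2\langle r_p,r_p-r_q\rangle\le2|r_p|_{\mathcal D}\sum_{p\le t<q}a_t.$$

By Cauchy–Schwarz, the energy removed is at most $4|r_p|_{\mathcal D}^2(q-p)$. So if $\nu(\lambda)<b$, every limit point of $\|r^T_{\lfloor2bT\rfloor}\|^2/(2T)$ lies in

$$\big[\mathcal E(\lambda)-4\lambda^2(b-\nu(\lambda)),\ \mathcal E(\lambda)\big].$$

Let $\lambda$ decrease along a sequence to $\lambda_*=\inf\{\lambda:\nu(\lambda)<b\}$, which is finite. Either $\lambda_*=0$, or $\nu(\lambda_*)=b$ by continuity. In both cases the lengths of these deterministic intervals tend to zero. $\square$

The pause condition cannot simply be dropped. For $\xi\equiv1$, $\lambda=1$ and the atoms $(e_k+e_{k+1})/\sqrt2$, MP removes disjoint pairs starting from the left end. Its selections at the origin then depend on the parity of $T$.

Two quantitative questions remain open. We do not know whether the logarithm in Theorem 1 is necessary. In dimension three, we have located the worst-case range only between $\exp(c\kappa^{2/3})$ and $\exp(C\kappa^2\log^2\kappa)$.
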